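# Asynchronous Distributed Bilevel Optimization with Optimal Dependence on Accuracy and Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed bilevel problems are often solved by workers that respond at very different speeds. For this setting, Jiao et al. (2023) proved that their algorithm ADBO finds an $\epsilon$-stationary point of a cutting-plane approximation in $\mathcal O(1/\epsilon^2)$ iterations. Rates of order $1/\epsilon$ are known for related methods, but they do not determine the cost of asynchrony. We determine it with a new algorithm, Certified ADBO (C-ADBO), which needs no knowledge of the delays. Suppose $S$ of $N$ equally smooth workers are active in each iteration, and each is active once in every $\tau$ iterations. Then the optimal complexity is $\Theta\big((1+\tau\frac{N-S}{N})L\Delta/\epsilon\big)$, where $L$ is the total smoothness and $\Delta$ the initial gap. With individual constants $L_i$ and delays $\tau_i$, the optimal complexity of deterministic gradient algorithms is $\Theta(\sum_iL_i\tau_i\,\Delta/\epsilon)$, and randomization can beat it. On every schedule, C-ADBO is optimal up to a logarithmic factor in the accuracy. The same dependence on accuracy and delay holds without cutting planes, both for an unrolled nonconvex lower level and for an exact strongly convex one.

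## 1 Introduction

In a bilevel problem, some variables of an upper-level objective must solve a lower-level problem. Hyperparameter tuning and meta-learning are standard examples. When the data are held by $N$ workers, the problem reads

$$\min_{x,y}\ \sum_{i=1}^N G_i(x,y)\qquad\text{s.t.}\qquad y=\arg\min_{y'}\sum_{i=1}^N g_i(x,y'),\tag{1}$$

and only worker $i$ can evaluate $G_i$ and $g_i$.

Jiao et al. (2023) introduced ADBO to solve (1) without waiting for slow workers. Their master proceeds after hearing from $S$ workers, and every worker reports at least once in $\tau$ iterations. The lower level is replaced by cutting planes, which are frozen after $T_1$ iterations. Their Theorem 2 states that the squared gradient norm of the resulting Lagrangian falls below $\epsilon$ within $\mathcal O(1/\epsilon^2)$ iterations. It assumes bounded primal and dual iterates, together with lower and upper bounds on how far the master moves.

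The exponent alone is no longer the issue. Liu et al. (2025) report $\mathcal O(1/\epsilon)$ for a decentralized cutting-plane method. Aggregated gradient methods (Wu et al., 2022) solve the frozen problem in $\mathcal O(\tau/\epsilon)$ iterations. Up to a constant, however, $\tau/\epsilon$ is also what one gets by waiting for the slowest worker. This leaves the following question:

> ***How much must stragglers cost in distributed bilevel optimization, and can an algorithm that does not know the delays pay only that much?***

C-ADBO stores the latest gradient of each worker, along with a computable bound on the error of their sum. It moves only when that bound is small. Its complexity is then governed by the length of the path it travels. Table 1 compares the resulting guarantees with earlier ones.

**Contributions.**

1. C-ADBO solves the cutting-plane problem in $\mathcal O(\sum_iL_i\tau_i\,\Delta/\epsilon)$ iterations, with no assumption on its iterates (Theorem 1). For equally smooth workers, this improves on maximum-delay bounds by a factor of up to $N$. The theorem also covers two formulations without cutting planes, with all lower-level communication performed asynchronously and counted.

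2. We prove a lower bound for every schedule and every randomized algorithm, and a second one for deterministic gradient algorithms (Theorem 2). These match the upper bounds in the $(N,S,\tau)$ model and for every profile $(L_i,\tau_i)$, respectively.

3. We give a randomized algorithm that beats the deterministic bound by an unbounded factor on some profiles (Theorem 3).

**Table 1.** Iteration complexity for $L_i=L/N$, with $\tau=\max_i\tau_i$, $\bar\tau=\frac1N\sum_i\tau_i$ and $\tilde\tau=\frac1N(\sum_{i,k}\min\{\tau_i,\tau_k\}^2)^{1/2}\le\bar\tau$. Formulations (A)–(C) are defined in Section 3.1.

| Method | Problem | Iterations |
|---|---|---|
| ADBO (Jiao et al., 2023) | (A) | $\mathcal O(1/\epsilon^2)$ |
| Argus (Liu et al., 2025) | decentralized, cutting planes | $\mathcal O(1/\epsilon)$ |
| PIAG (Wu et al., 2022) | single-level, covers (A) | $\mathcal O(\tau L\Delta/\epsilon)$ |
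| Ringleader (Maranjyan & Richtárik, 2025), exact gradients, in time units | single-level | $\mathcal O(\tau L\Delta/\epsilon)$ |
| **C-ADBO** | (A) | $\mathcal O((1+\tau\frac{N-S}N)L\Delta/\epsilon)$, optimal |
| **C-ADBO** | (A) | $\mathcal O(\bar\tau L\Delta/\epsilon)$, optimal for deterministic gradient algorithms |
| **C-ADBO** | (B), (C) | $\mathcal O(\bar\tau/\epsilon)$ |
| **Randomized variant** | (A) | $\mathcal O(\tilde\tau L\Delta/\epsilon)$ |

## 2 Related Work

**Bilevel optimization:** For a strongly convex lower level, centralized hypergradient methods attain $\mathcal O(1/\epsilon)$ (Ji et al., 2021). We borrow the idea of tracking the lower-level solution and an adjoint vector in one loop from Dagréou et al. (2022). Treating unrolled iterations as equality constraints follows Franceschi et al. (2017). Alcantara et al. (2026) study KKT complexity for weakly convex lower levels in the centralized setting. Asynchronous successors of ADBO (Liu et al., 2025; Ma et al., 2026) retain its cutting planes.

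**Asynchronous distributed optimization:** Gradient tables go back to Blatt et al. (2007). Wu et al. (2022) adapt their step size to the current maximum delay. Our test for moving is related to the distance test of Cohen et al. (2021) and the communication triggers of Chen et al. (2018). The closest average-delay result is that of Gu et al. (2021). There the average enters the stochastic term, and the nonconvex analysis assumes Lipschitz Hessians and bounded gradient dissimilarity.

For arbitrary heterogeneous data, the known optimal time complexity has the noise-free term $\max_i\tau_i\cdot L\Delta/\epsilon$ (Tyurin & Richtárik, 2023; Maranjyan & Richtárik, 2025; Tyurin, 2026). Tyurin (2025) extends that theory to time-varying speeds. Those lower bounds are stated through the smoothness of the sum alone. They agree with ours when the slowest worker carries almost all of $L$.

Our lower bounds adapt three known techniques: the hidden chain of Carmon et al. (2020), its distribution over machines (Arjevani & Shamir, 2015), and the one-dimensional resisting oracle of Chewi et al. (2023).

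## 3 Certified Asynchronous Distributed Bilevel Optimization

We first put three versions of (1) into one form. We then describe the communication model and the algorithm.

### 3.1 Problem Formulations

Let $\mathcal C$ be a closed convex set known to the master. Consider

$$\min_{u\in\mathcal C}\ \Phi(u)=F(u,q^*(u)),\qquad\text{where } R(u,q^*(u))=0.\tag{2}$$

Here $F=\sum_iF_i$, $R=\sum_iR_i$, and worker $i$ holds the continuously differentiable maps $F_i,R_i$. We call $q$ the *state*.

Jiao et al. use a consensus variable $v$ for $x$ and lower-level variables $Y=(\{y_i\},z)$. They estimate the lower-level solution by $K$ primal-dual rounds of the form

$$\omega_k=B_0\omega_{k-1}+\sum_iB_i\nabla_yg_i(v,P_i\omega_{k-1}),\qquad\phi(v)=P\omega_K,\tag{3}$$

where $\omega_0$ and the matrices are fixed. They then relax (1) to

$$\min_{v,Y}\ \sum_iG_i(v,y_i)\qquad\text{s.t.}\qquad h(v,Y)=\|Y-\phi(v)\|^2\le\varepsilon_0.\tag{4}$$

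They also linearize $g_i$ in $v$, assume that $h$ is convex, and replace the constraint by a polyhedron. We treat the following three formulations.

**(A) Cutting-plane problem.** There is no state. Take $u=(v,Y)$ and $F_i(u)=G_i(v,y_i)$, and let $\mathcal C$ be the frozen polyhedron or any other closed convex set. This is the problem in Theorem 2 of Jiao et al., with the constraints $x_i=v$ substituted.

**(B) Unrolled nonconvex lower level.** This is (4) itself, without linearization, convexity of $h$, or cutting planes. Put

$$\xi=Y-\phi(v),\qquad u=(v,\xi),\qquad \mathcal C=\{\|\xi\|^2\le\varepsilon_0\},\qquad q=(\omega_1,\dots,\omega_K).$$

Let $F_i(u,q)=G_i(v,y_i)$ with $Y=P\omega_K+\xi$. For a weight $\beta>0$ fixed in Lemma B.4, the $k$-th block of $R_i$ is

$$\beta^k\big[(\omega_k-B_0\omega_{k-1})/N-B_i\nabla_yg_i(v,P_i\omega_{k-1})\big].$$

**(C) Exact strongly convex lower level.** This is (1) itself, when $\sum_ig_i(x,\cdot)$ is $\mu$-strongly convex. Take $u=x$, $q=y$, $F_i=G_i$ and $R_i=\nabla_yg_i$.

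With an adjoint variable $p$, write $w=(u,q,p)$ and

$$H_i(w)=\nabla_w\big[F_i(u,q)+\langle p,R_i(u,q)\rangle\big],\qquad H=\sum_iH_i=(H_u,H_q,H_p).$$

Thus $H_p=R$. Evaluating $H_i$ takes gradients and Hessian-vector products. In (A), we simply have $w=u$ and $H_i=\nabla F_i$.

### 3.2 Communication Model

A *schedule* is a sequence of active sets $\mathcal Q^t\subseteq\{1,\dots,N\}$, $t\ge0$. In iteration $t$, each active worker returns $H_i$ at the point it last received. The master then updates and sends a new point to each active worker.

Iteration $0$ is an initial round in which all workers answer at $w^0$. Later active sets may be empty. An iteration may therefore also be read as one unit of time after the initial round.

### 3.3 Asynchronous Algorithm

Let $w^{s_i(t)}$ be the point at which the latest answer of worker $i$, as of iteration $t$, was evaluated. If $H_i$ is $L_i$-Lipschitz, the master can compute

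$$\hat H^t=\sum_iH_i(w^{s_i(t)}),\qquad E_t=\sum_iL_i\|w^t-w^{s_i(t)}\|\ \ge\ \|\hat H^t-H(w^t)\|.\tag{5}$$

Let $\sigma=\sqrt\epsilon$ and $L=\sum_iL_i$. With $\kappa$ and $\rho$ as in Assumption 2 below, set

$$(M,\zeta)=(L,\ \sigma/9)\ \text{ without a state},\qquad (M,\zeta)=\Big(4\kappa^2L,\ \frac{\sigma}{324\kappa^4}\Big)\ \text{ with a state}.$$

**Algorithm 1 (C-ADBO).** Start from $u^0\in\mathcal C$, any $q^0$, and $p^0=0$. In iteration $t$, update (5) and apply the first applicable rule. Blocks that the rule does not mention stay fixed. Rules 2 and 3 are omitted in (A), and $\Pi$ denotes projection.

1. If $E_t>\zeta$, set $w^{t+1}=w^t$.
2. If $\|\hat H_p^t\|\ge4\kappa\zeta$, set $q^{t+1}=q^t-\frac\zeta L\hat H_p^t/\|\hat H_p^t\|$.
3. If $\|\hat H_q^t\|\ge24\kappa^3\zeta$, set $p^{t+1}=\Pi_{\{\|p\|\le\rho\}}\big(p^t-\frac\zeta L\hat H_q^t/\|\hat H_q^t\|\big)$.
4. Otherwise set $u^{t+1}=\Pi_{\mathcal C}(u^t-\hat H_u^t/M)$. If $M\|u^{t+1}-u^t\|\le4\sigma/9$, return $u^{t+1}$.

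Then send $w^{t+1}$ to the active workers.

The projection in Rule 4 needs no communication. For a polyhedron, it is a quadratic program with one dual variable per cut. In (B) it has a closed form.

## 4 Discussion

**Definition 1 (Stationarity gap).** Let $\mathcal G(u)=\operatorname{dist}(0,\nabla\Phi(u)+N_{\mathcal C}(u))$, where $N_{\mathcal C}$ is the normal cone. A point $u\in\mathcal C$ is *$\epsilon$-stationary* if $\mathcal G(u)^2\le\epsilon$. We write $T(\epsilon)$ for the iteration in which Algorithm 1 returns.

In (C), $\mathcal G$ is the norm of the true hypergradient. Appendix D shows that $\mathcal G$ controls the KKT residuals of (A) and (B), and explains how to recover the exact criterion of Jiao et al.

**Definition 2 (Capacity of a schedule).** For an interval $W$ of iterations, let $\Lambda(W)$ be the sum of $L_i$ over the workers that are active at most once in $W$. With $1/0=\infty$, define

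$$\Gamma(T)=\min\Big\{\sum_k\frac1{\Lambda(W_k)}:\ W_1,W_2,\dots\text{ partition }\{0,\dots,T-1\}\text{ into intervals}\Big\}.$$

Thus $\Lambda(W)$ is the weight of the workers that complete no round trip inside $W$.

**Assumption 1 (Smoothness and finite gap).** Each $H_i$ is $L_i$-Lipschitz on $\{u\in\mathcal C,\ \|p\|\le\rho\}$, with $L_i>0$. Moreover, $\Phi(u^0)-\inf_{\mathcal C}\Phi\le\Delta$.

**Assumption 2 (State equation; not needed in (A)).** For all $u,q,q'$,

$$\langle R(u,q)-R(u,q'),q-q'\rangle\ge\mu\|q-q'\|^2$$

with $\mu>0$, and $\|\nabla_qF(u,q^*(u))\|\le\mu\rho$ on $\mathcal C$. We put $\kappa=L/\mu\ge1$.

In (A), our smoothness condition follows from Assumption 1 of Jiao et al. The finite gap replaces all their conditions on the iterates. Lemma B.4 verifies smoothness and Assumption 2 in (B) and (C) under standard regularity, and uses no convexity in (B).

Let $p^*(u)$ solve $H_q(u,q^*(u),p)=0$, and let $D_0=\|q^0-q^*(u^0)\|+\|p^*(u^0)\|$.

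**Theorem 1 (Iteration complexity).** *Suppose Assumptions 1 and 2 hold, and put*

$$\mathcal B=\frac{81\Delta}\epsilon\ \text{ without a state},\qquad\mathcal B=\frac{29160\,\kappa^7\Delta}\epsilon+\frac{972\,\kappa^5D_0}{\sqrt\epsilon}\ \text{ with a state}.$$

*Any point returned by Algorithm 1 is $\epsilon$-stationary. Moreover:*

*(a) If each worker $i$ is active at least once in every $\tau_i$ consecutive iterations, then*

$$T(\epsilon)\le2\mathcal B\sum_iL_i\tau_i.$$

*(b) If in addition $L_i=L/N$, $\tau_i\le\tau$ and $|\mathcal Q^t|\ge S$ for all $i,t$, then*

$$T(\epsilon)\le\Big(1+4(\tau-1)\frac{N-S}N\Big)L\mathcal B.$$

*(c) On any schedule, $T(\epsilon)<T$ whenever $\Gamma(T)>\chi\mathcal B$, where $\chi=1+\ln(L/\min_iL_i)$.*

The proof is in Appendix B. If the polyhedron in (A) is built by ADBO's first phase, its $T_1$ iterations are added to these bounds.

For lower bounds, an *algorithm* is any measurable rule that starts at the origin and follows Section 3.2. In each iteration it chooses an arbitrary query for each active worker and names one candidate solution. It may know the entire schedule.

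An *instance* consists of functions $G_i(v)$ with $L_i$-Lipschitz gradients whose sum has initial gap at most $\Delta$. The lower level is $g_i=\frac{L_i}2\|y\|^2$, and $v$ is unconstrained. In all three formulations we then have $\mathcal G\ge\|\sum_i\nabla G_i(v)\|$.

**Theorem 2 (Lower bounds).** *Fix $L_1,\dots,L_N,\Delta,\epsilon>0$ and an integer $T\ge1$.*

*(a) Take any schedule with $\Gamma(T)\le\Delta/(5000\epsilon)$ and any randomized algorithm, which may also receive function values. There is an instance on which, with probability at least $0.9$, no point formed before iteration $T$ is $\epsilon$-stationary.*

*(b) Let worker $i$ be active exactly at the multiples of $\tau_i$, and suppose*

$$\max_i\tau_i\le T\le\frac{\Delta}{16\epsilon}\sum_iL_i\tau_i.$$

*No deterministic algorithm that receives only gradients returns an $\epsilon$-stationary point before iteration $T$ on every instance.*

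Theorems 1(c) and 2(a) show that $\Gamma$ characterizes the complexity of (A) on every schedule, up to a factor $\mathcal O(\chi)$ in $\epsilon$. Theorems 1(a) and 2(b) match up to an absolute constant for small $\epsilon$. In the model of Jiao et al., the bounds also match for randomized algorithms.

**Corollary 1.** *Let $L_i=L/N$ and $\epsilon\le L\Delta/(10^4N)$. Over the schedules of Theorem 1(b), the optimal worst-case complexity of (A) is $\Theta\big((1+\tau\frac{N-S}N)L\Delta/\epsilon\big)$, and C-ADBO attains it.*

Theorem 2 and Corollary 1 are proved in Appendix C. The next result, proved in Appendix A, shows that Theorem 2(b) does not extend to randomized algorithms.

**Theorem 3 (Randomization).** *Consider (A) under Assumption 1, with known bounds $\tau_i$ as in Theorem 1(a). Let*

$$\mathcal D_2=\Big(\sum_{i,k}L_iL_k\min\{\tau_i,\tau_k\}^2\Big)^{1/2}\le\sum_iL_i\tau_i.$$

*After $T\ge5120\,\mathcal D_2\Delta/\epsilon$ iterations, Algorithm 2 returns $\hat u\in\mathcal C$ with $\mathbb E\,\mathcal G(\hat u)^2\le\epsilon$.*

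## 5 Examples

We report no experiments. Two examples in (A), with $L_i=L/N$, illustrate the bounds.

### 5.1 A Few Stragglers

Suppose $k$ workers have period $\tau$ and the others are always active. C-ADBO needs $\mathcal O((1+k\tau/N)L\Delta/\epsilon)$ iterations, while maximum-delay bounds give $\mathcal O(\tau L\Delta/\epsilon)$. Delays up to $N/k$ therefore cost only a constant factor.

### 5.2 Heavy-Tailed Delays

Let worker $i$ have period $\tau_i=\lceil N/i\rceil\le2N/i$. Then

$$\sum_iL_i\tau_i=\Theta(L\log N),\qquad\mathcal D_2^2=\frac{L^2}{N^2}\sum_k(2k-1)\tau_k^2\le8L^2(1+\ln N).$$

In units of $L\Delta/\epsilon$, waiting for the slowest worker costs $N$. The best deterministic gradient algorithm costs $\Theta(\log N)$, and Algorithm 2 costs $\mathcal O(\sqrt{\log N})$.

A worker that is active at most once in an interval $W$ satisfies $|W|<2\tau_i\le4N/i$. Hence $\Lambda(W)\le4L/|W|$ and $\Gamma(T)\ge T/(4L)$. By Theorem 2(b), no deterministic gradient algorithm can remove the factor $\chi$ from Theorem 1(c).

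## 6 Conclusion

For the problem solved by ADBO, we have replaced the bound $\mathcal O(1/\epsilon^2)$ by one that is optimal in accuracy, smoothness, initial gap, participation and delay. The bound is attained by a new algorithm, and we make no claim about the ADBO iteration itself.

Three limitations remain. Gradients are assumed exact. In (B) and (C), the dependence on $\kappa$ is not optimized, and in (B) our $\kappa$ grows exponentially with $K$. Finally, for general schedules the randomized complexity is determined only up to a logarithmic factor in the accuracy.

## Appendix A. A Randomized Method

The bound (5) adds up the errors of all workers. Random sampling and extrapolation make errors on different time scales almost orthogonal, so that their squares add instead.

For $j\ge1$, define

$$\mathcal I_j=\{i:2\tau_i\le2^j<4\tau_i\},\qquad\ell_j=\sum_{i\in\mathcal I_j}L_i,\qquad h_j^t=\sum_{i\in\mathcal I_j}\nabla F_i(u^t).$$

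Then $\sum_j4^j\ell_j^2\le16\mathcal D_2^2$. The $k$-th *$j$-block* is $\{k2^j,\dots,(k+1)2^j-1\}$. Put $A=160\mathcal D_2\ge L$.

**Algorithm 2.** For $k<0$, set $a_{j,k}=h_j^0$. When the $k$-th $j$-block ends ($k\ge0$), draw a fresh uniform index $s$ from it. Throughout the next $j$-block, send $u^s$ to every active worker of $\mathcal I_j$. Each of these workers is active at least twice there, so $a_{j,k}=h_j^s$ is known before block $k+2$ begins. In iteration $t$, with $k_j=\lfloor t/2^j\rfloor$, set

$$\hat h^t=\sum_j(3a_{j,k_j-2}-2a_{j,k_j-3}),\qquad u^{t+1}=\Pi_{\mathcal C}\big(u^t-\hat h^t/(2A)\big).$$

Return a uniformly random point among $u^1,\dots,u^T$.

**Lemma A.1.** *Let $e^t=\nabla\Phi(u^t)-\hat h^t$ and $\delta_t=\|u^{t+1}-u^t\|$. Then $\mathbb E\sum_{t<T}\|e^t\|^2\le A^2\,\mathbb E\sum_{t<T}\delta_t^2$.*

*Proof.* Extend the path by $u^t=u^0$ for $t<0$ and $u^t=u^T$ for $t>T$. Norms of sequences are $\ell^2(\mathbb Z)$ norms. Let $\mathsf P_l$ average a sequence over $l$-blocks, let $\mathsf Q_l=\mathsf P_l-\mathsf P_{l+1}$, and let $\mathsf S_j$ delay a sequence by $2^j$. The Haar decomposition gives $\|b\|^2=\sum_{l\ge0}\|\mathsf Q_lb\|^2$ for finitely supported $b$.

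Put $\gamma_j=2^j\ell_j\|\delta\|$. Since $\|h_j^{t+1}-h_j^t\|\le\ell_j\delta_t$, Cauchy–Schwarz gives

$$\|(I-\mathsf P_l)h_j\|\le2^{l-j}\gamma_j,\qquad\|(I-\mathsf S_j)h_j\|\le\gamma_j.\tag{6}$$

Let $n_j$ equal $a_{j,k}-\mathsf P_jh_j$ on each $j$-block $k$ from which an index was drawn, and zero elsewhere. For $0\le t<T$, the error is the $t$-th entry of

$$\sum_jb_j-\sum_j(3\mathsf S_j^2-2\mathsf S_j^3)n_j,\qquad\text{where } b_j=h_j-(3\mathsf S_j^2-2\mathsf S_j^3)\mathsf P_jh_j.$$

Each $b_j$ is finitely supported.

*The first sum.* For $l<j$, the operator $\mathsf Q_l$ annihilates sequences that are constant on $j$-blocks. By (6),

$$\|\mathsf Q_lb_j\|=\|\mathsf Q_lh_j\|\le2^{l+1-j}\gamma_j.$$

For $l\ge j$, write $\mathsf P_jb_j=(I-\mathsf S_j)c$ with $c=(I+2\mathsf S_j)\mathsf P_j(I-\mathsf S_j)h_j$. The sequence $c$ is constant on $j$-blocks, and $\|c\|\le3\gamma_j$. The average of $(I-\mathsf S_j)c$ over an $l$-block telescopes. It equals $2^{j-l}$ times the difference between the last values of $c$ in this $l$-block and in the preceding one. Hence

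$$\|\mathsf Q_lb_j\|^2\le\|\mathsf P_lb_j\|^2\le2^l\,4^{j-l}\cdot4\cdot2^{-j}\|c\|^2\le36\cdot2^{j-l}\gamma_j^2.$$

In both cases $\|\mathsf Q_lb_j\|\le6\cdot2^{-|l-j|/2}\gamma_j$. Since $6\sum_{m\in\mathbb Z}2^{-|m|/2}<35$, Young's convolution inequality gives $\|\sum_jb_j\|^2\le35^2\sum_j\gamma_j^2$.

*The second sum.* The iterates in a block are fixed before its index is drawn. The sampling errors, in order of drawing, are therefore martingale differences and are orthogonal in expectation. Also $\mathbb E\|n_j\|^2\le\mathbb E\|(I-\mathsf P_j)h_j\|^2\le\mathbb E\gamma_j^2$. So the second sum has expected squared norm at most $13\sum_j\mathbb E\gamma_j^2$.

Minkowski's inequality and $4(35+\sqrt{13})<160$ finish the proof. ∎

**Proof of Theorem 3.** Let $X=\mathbb E\sum_{t<T}\delta_t^2$, which is finite because there are finitely many outcomes. Apply Lemma B.2 below with $M=2A$ and $M_0=L\le A$. Summing its first inequality and using Cauchy–Schwarz with Lemma A.1 gives $\frac32AX\le\Delta+AX$. Hence $X\le2\Delta/A$. Its second inequality then gives

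$$\mathbb E\sum_{t<T}\mathcal G(u^{t+1})^2\le(A+3A)^2X\le32A\Delta.$$

Dividing by $T$ proves the theorem. ∎

## Appendix B. Proof of Theorem 1

**Definition B.1.** Let $\mathcal D=\sup_{s\ge0}\sum_{t\ge s}\Lambda([s,t])$.

The first lemma converts a bound on path length into a bound on iterations.

**Lemma B.1.** *Suppose that numbers $\delta_t\ge\|w^{t+1}-w^t\|$ satisfy $E_t+L\delta_t\ge\zeta$ for $0\le t<T$, and that $\sum_{t<T}\delta_t\le\zeta\mathcal B$. Then $T\le\mathcal D\mathcal B$ and $\Gamma(T)\le\chi\mathcal B$.*

*Proof.* Regard $w^0$ as sent in an iteration $-1$ in which all workers are active. Then $s_i(t)-1$ is the second latest activation of worker $i$ up to $t$. So for $0\le s\le t$, we have $s_i(t)\le s$ exactly when $i$ is active at most once in $[s,t]$. By the triangle inequality,

$$\zeta\le E_t+L\delta_t\le\sum_iL_i\sum_{s=s_i(t)}^t\delta_s=\sum_{s=0}^t\Lambda([s,t])\,\delta_s.\tag{7}$$

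Summing over $t<T$ gives $T\zeta\le\mathcal D\sum_{s<T}\delta_s$, which is the first claim.

For the second claim, fix $t$ and order the workers so that $s_1(t)\le\dots\le s_N(t)$. Then $\Lambda([s_i(t),t])\ge L_1+\dots+L_i$. Comparison with an integral gives $\sum_iL_i/(L_1+\dots+L_i)\le\chi$. By (7), some interval $W=[s_i(t),t]$ therefore satisfies

$$\sum_{s\in W}\delta_s\ge\frac{\zeta}{\chi\Lambda(W)}.$$

Choose such an interval for $t=T-1$, then for the iteration just before that interval, and so on. These intervals partition $\{0,\dots,T-1\}$. Adding their inequalities gives $\zeta\mathcal B\ge\zeta\Gamma(T)/\chi$. ∎

**Lemma B.2.** *Let $\nabla\Phi$ be $M_0$-Lipschitz on $\mathcal C$, let $u\in\mathcal C$, and let $\|a-\nabla\Phi(u)\|\le e$. Put $u^+=\Pi_{\mathcal C}(u-a/M)$ and $\delta=\|u^+-u\|$. Then*

$$\Phi(u^+)\le\Phi(u)+e\delta-(M-M_0/2)\delta^2,\qquad\mathcal G(u^+)\le e+(M+M_0)\delta.$$

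*Proof.* The projection satisfies $-a-M(u^+-u)\in N_{\mathcal C}(u^+)$, which gives the second inequality. It also gives $\langle a,u^+-u\rangle\le-M\delta^2$. The first inequality follows from this and the quadratic upper bound for smooth functions. ∎

**Lemma B.3.** *Let $V$ be $\mu$-strongly monotone and $L$-Lipschitz on a set containing $x$ and a zero $x^*$ of $V$. Let $\|a-V(x)\|\le e$ with $e\ge\zeta$, and put $D=\|x-x^*\|$ and $\eta=\zeta/L$.*

*(i) If $\|a\|<4\kappa e$, then $LD\le5\kappa^2e$.*

*(ii) If $\|a\|\ge4\kappa e$, then $\big\|x-\eta a/\|a\|-x^*\big\|\le D-\eta/(3\kappa)$.*

*Proof.* In (i), we have $\mu D\le\|V(x)\|\le5\kappa e$.

In (ii), we have $LD\ge\|a\|-e\ge\frac34\|a\|\ge3\kappa e$, so $\eta\le D/(3\kappa)$. Moreover,

$$\langle a,x-x^*\rangle\ge D(\mu D-e)\ge D\|a\|/(2\kappa).$$

The new squared distance is therefore at most

$$D^2-\eta D/\kappa+\eta^2\le D^2-2\eta D/(3\kappa)\le\big(D-\eta/(3\kappa)\big)^2.\qquad∎$$

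**Lemma B.4.** *Suppose $\nabla G_i$, $\nabla g_i$ and $\nabla^2g_i$ are Lipschitz and $\nabla_yG_i$ is bounded. Then Assumption 2 and the smoothness in Assumption 1 hold in (C), and in (B) for a suitable $\beta$.*

*Proof.* Strong monotonicity is given in (C). In (B), let $\Theta\ge1$ be a Lipschitz constant of the update (3) with respect to $\omega_{k-1}$, and take $\beta=1/(4\Theta^2)$. For two states, put $d_k=\beta^{k/2}\|\omega_k-\omega_k'\|$ and $d_0=0$. Then

$$\langle R(u,q)-R(u,q'),q-q'\rangle\ge\sum_k\big(d_k^2-\tfrac12d_kd_{k-1}\big)\ge\tfrac12\sum_kd_k^2\ge\tfrac12\beta^K\|q-q'\|^2.$$

In both formulations $\nabla_qF$ is bounded, so a finite $\rho$ exists. The maps $\nabla F_i$ and $R_i$ are Lipschitz, and the Jacobian $R_i'$ is bounded and Lipschitz. Hence $H_i=(\nabla F_i+R_i'^\top p,\ R_i)$ is Lipschitz for $\|p\|\le\rho$. ∎

**Proof of Theorem 1.**

*Step 1: regularity.* Without a state, $\nabla\Phi$ is $M$-Lipschitz by assumption.

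With a state, strong monotonicity gives a unique $q^*(u)$ and shows that the symmetric part of $\partial_qR$ is at least $\mu I$. So $p\mapsto H_q=\nabla_qF+(\partial_qR)^\top p$ is $\mu$-strongly monotone, and $\|p^*(u)\|\le\rho$. The implicit function theorem gives $\nabla\Phi(u)=H_u(u,q^*(u),p^*(u))$. For $u,u'\in\mathcal C$,

$$\mu\|q^*(u)-q^*(u')\|\le\|R(u,q^*(u'))\|\le L\|u-u'\|,$$

$$\mu\|p^*(u)-p^*(u')\|\le\|H_q(u,q^*(u),p^*(u'))\|\le L(1+\kappa)\|u-u'\|.$$

Thus $q^*$ is $\kappa$-Lipschitz and $p^*$ is $2\kappa^2$-Lipschitz. It follows that $\nabla\Phi$ is Lipschitz with constant $L(1+\kappa+2\kappa^2)\le M$.

*Step 2: accuracy at Rule 4.* We claim that whenever Rule 4 is reached,

$$\|\hat H_u^t-\nabla\Phi(u^t)\|\le\sigma/9.\tag{8}$$

Without a state, this follows from (5). With a state, we use Lemma B.3 twice.

- Once Rule 1 is passed, the lemma applies with $V=R(u^t,\cdot)$, $a=\hat H_p^t$ and $e=\zeta$. If Rule 2 is also passed, it gives $L\|q^t-q^*(u^t)\|\le5\kappa^2\zeta$.
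- The lemma then applies with $V=H_q(u^t,q^*(u^t),\cdot)$, $a=\hat H_q^t$ and $e=6\kappa^2\zeta$. If Rule 3 is also passed, it gives $L\|p^t-p^*(u^t)\|\le30\kappa^4\zeta$.

The error in (8) is thus at most $(1+5\kappa^2+30\kappa^4)\zeta\le\sigma/9$. By Lemma B.2 with $M_0=M$, a returned point has $\mathcal G\le\sigma/9+8\sigma/9=\sigma$.

*Step 3: path length.* Suppose the algorithm does not return in iterations $0,\dots,T-1$. Put $\delta_t=0$ under Rule 1, $\delta_t=\zeta/L$ under Rules 2 and 3, and $\delta_t=\|u^{t+1}-u^t\|$ under Rule 4. Under Rule 4 we have $L\delta_t>4\sigma L/(9M)\ge\zeta$. Hence $E_t+L\delta_t\ge\zeta$ under every rule.

Let $U_2,U_3,U_4$ be the sums of $\delta_t$ under Rules 2, 3 and 4. By (8) and Lemma B.2, each use of Rule 4 decreases $\Phi$ by at least $(M\delta_t/2-\sigma/9)\delta_t\ge\sigma\delta_t/9$. No other rule changes $u$, so

$$U_4\le9\Delta/\sigma.$$

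Without a state, this says $\sum_t\delta_t\le\zeta\mathcal B$.

With a state, consider $\|q-q^*(u)\|$. By Lemma B.3(ii), it decreases by at least $\delta_t/(3\kappa)$ under Rule 2. It increases by at most $\kappa\delta_t$ under Rule 4 and is otherwise unchanged.

Likewise, $\|p-p^*(u)\|$ decreases by at least $\delta_t/(3\kappa)$ under Rule 3, because the projection is onto a ball containing $p^*(u)$. It increases by at most $2\kappa^2\delta_t$ under Rule 4 and is otherwise unchanged. Therefore

$$U_2+U_3\le3\kappa\big(D_0+(\kappa+2\kappa^2)U_4\big),\qquad\sum_t\delta_t\le10\kappa^3U_4+3\kappa D_0\le\zeta\mathcal B.$$

*Step 4: counting.* Lemma B.1 now gives part (c), as well as $T(\epsilon)\le\mathcal D\mathcal B$.

In (a), worker $i$ is active at least twice in any $2\tau_i$ consecutive iterations. Hence $\mathcal D\le\sum_iL_i(2\tau_i-1)$.

In (b), at most $2(N-S)$ workers miss one of two consecutive iterations. So $\Lambda([s,t])\le2(N-S)L/N$ for $t>s$. Also $\Lambda([s,s])=L$, and $\Lambda([s,t])=0$ for $t-s\ge2\tau-1$. Hence $\mathcal D\le L\big(1+4(\tau-1)(N-S)/N\big)$. ∎

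## Appendix C. Proof of Theorem 2

For part (a), we build a chain with one link for each interval in the definition of $\Gamma(T)$. Each link is given to the workers that complete no round trip in its interval.

Let $W_1,\dots,W_J$, in increasing order, attain $\Gamma(T)$. Let $I_k$ be the set of workers active at most once in $W_k$, and put $\Lambda_k=\Lambda(W_k)>0$. For the initial queries, add $W_0=\{-1\}$, $I_0=\{1,\dots,N\}$ and $\Lambda_0=L$. Set

$$r_k=104\sigma/\Lambda_k\quad(0\le k\le J),\qquad r_{J+1}=r_0,\qquad\bar r=\max_kr_k.$$

The variable is $v=(x_0,\dots,x_J)$ with $x_k\in\mathbb R^d$. For centers $c_k\in\mathbb R^d$ of norm $5\bar r+r_k/2$, define

$$z_k=5\bar r-\|x_k-c_k\|.$$

For an interval $[a,b]$, let $\pi_k[a,b](z)=\int_{-\infty}^z\max\{0,1-\operatorname{dist}(s,[a,b])/r_k\}\,ds$. Put

$$\psi_k=\pi_k[r_k,r_k]/r_k,\qquad\alpha_k=\pi_k[-r_k,r_k],\qquad\beta_k=\pi_k[r_k,r_k+2r_{k+1}].$$

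These functions have the following properties:

- They are nonnegative, nondecreasing, and constant on $[4\bar r,\infty)$.
- They are bounded by $1$, $3r_k$ and $r_k+2r_{k+1}$, respectively.
- $\psi_k=\beta_k=0$ on $(-\infty,0]$, and $\psi_k=1$ on $[2r_k,\infty)$.
- $\alpha_k'+\beta_k'\ge1$ on $[-r_k,2r_{k+1}]$.

Let $b_k\ge0$ be the Huber function with $b_k(0)=0$ and $\nabla b_k(x)=x/\max\{\|x\|,r_k/2\}$. Reading $\psi_0(z_{-1})$ as $1$, define

$$\Psi_k=b_k(x_k)-2\psi_k(z_{k-1})\alpha_k(z_k)-2\beta_k(z_k),\qquad G_i=2\sigma\sum_{k:\,i\in I_k}\frac{L_i}{\Lambda_k}\Psi_k.$$

Then $\Phi=\sum_iG_i=2\sigma\sum_k\Psi_k$.

**Lemma C.1.** *Each $\nabla G_i$ is $L_i$-Lipschitz, and $\Phi(0)-\inf\Phi\le\Delta$.*

*Proof.* Every function of $z_k$ used above is constant on $\|x_k-c_k\|\le\bar r$. Outside this ball, $\|\nabla z_k\|=1$ and $\|\nabla^2z_k\|\le1/\bar r$. So the gradients of $\psi_k(z_{k-1})$, $\alpha_k(z_k)$, $\beta_k(z_k)$ and $b_k$ are Lipschitz with constants $2/r_k^2$, $2/r_k$, $2/r_k$ and $2/r_k$.

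By the product rule, the gradient of $\psi_k(z_{k-1})\alpha_k(z_k)$ is Lipschitz with constant $(6+2+2)/r_k$. Hence $\nabla\Psi_k$ is $26/r_k$-Lipschitz, and each summand of $G_i$ has an $L_i/2$-Lipschitz gradient. Summands with even $k$ involve disjoint blocks, as do those with odd $k$. This proves the first claim.

Next, $\Psi_k(0)\le0$ and $\Psi_k\ge-8r_k-4r_{k+1}$. Since $\Gamma(T)\ge1/L$, the gap is at most

$$24\sigma\sum_{k=0}^Jr_k=2496\,\epsilon\,\big(1/L+\Gamma(T)\big)\le4992\,\epsilon\,\Gamma(T)\le\Delta.\qquad∎$$

**Lemma C.2.** *If $z_J\le0$, then $\|\nabla\Phi(v)\|\ge2\sigma$.*

*Proof.* Let $k$ be the smallest index with $z_k\le2r_{k+1}$. Then $\psi_k(z_{k-1})=1$ and $x_k\ne c_k$. Since $\Psi_{k+1}$, if present, is nonincreasing in $z_k$,

$$\frac{\nabla_{x_k}\Phi}{2\sigma}=\nabla b_k(x_k)+\nu\,\frac{x_k-c_k}{\|x_k-c_k\|},\qquad\nu\ge2\alpha_k'(z_k)+2\beta_k'(z_k)\ge0.$$

If $z_k\ge-r_k$, then $\nu\ge2$. Since $\|\nabla b_k\|\le1$, the right side has norm at least $1$.

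Otherwise $\|x_k-c_k\|>\|c_k\|+r_k/2$. Then $\|x_k\|>r_k/2$, so $\nabla b_k(x_k)=x_k/\|x_k\|$. Moreover,

$$2\langle x_k,x_k-c_k\rangle=\|x_k\|^2+\|x_k-c_k\|^2-\|c_k\|^2>0.$$

The norm is again at least $1$. ∎

**Lemma C.3.** *If $c_k$ is uniform on its sphere, then $\sup_{x_k}\mathbb P(z_k\ge0)\to0$ as $d\to\infty$.*

*Proof.* Put $m=(\|c_k\|^2-25\bar r^2)^{1/2}>0$. The event $z_k\ge0$ implies $x_k\ne0$ and

$$2\langle x_k,c_k\rangle\ge\|x_k\|^2+m^2\ge2m\|x_k\|.$$

Markov's inequality for $\langle x_k/\|x_k\|,c_k\rangle^2$ bounds its probability by $\|c_k\|^2/(dm^2)$. ∎

**Proof of Theorem 2(a).** Draw the centers independently and uniformly. Let $G_i^{[k]}$ be $G_i$ with $\Psi_l$ replaced by $b_l(x_l)$ for all $l>k$. This function depends only on $c_0,\dots,c_k$. If $i\notin I_k$, it does not depend on $c_k$ either.

Consider an auxiliary run in which a query sent to worker $i$ during $W_k$ is answered using $G_i^{[k]}$. A query that is both sent and answered within $W_k$ belongs to a worker outside $I_k$. By induction, every point formed during $W_k$ in this run is a function of $c_0,\dots,c_{k-1}$ and the algorithm's random seed.

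At most $(N+1)(T+1)$ points are formed. By Lemma C.3 and a union bound, the following event has probability at least $0.9$ for large $d$: for every $k$, each point formed during $W_k$ has $z_l<0$ for all $l\ge k$.

On this event, $G_i$ and $G_i^{[k]}$ agree near each query sent during $W_k$. By induction over the iterations, the true run coincides with the auxiliary run. All its points have $z_J<0$, so none is $\epsilon$-stationary by Lemma C.2.

Averaging over the centers yields a fixed choice for which the failure probability is at least $0.9$. By Lemma C.1, it defines a valid instance. ∎

**Proof of Theorem 2(b).** Take $v\in\mathbb R$. Put $Z=\sum_iL_i\tau_i$ and $a_i=2\sigma L_i\tau_i/Z$. Run the algorithm for $T$ iterations, answering every query to worker $i$ with the derivative $-a_i$. Let $\hat v$ be the returned point, or any point if none is returned.

Let $X_i$ consist of $\hat v$ and the answered queries of worker $i$. Since $T\ge\tau_i$, we have $|X_i|\le\lceil T/\tau_i\rceil+1\le4T/\tau_i$. Define $G_i$ by $G_i(0)=0$ and

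$$G_i'(v)=-\max\{0,\ a_i-L_i\operatorname{dist}(v,X_i)\}.$$

This derivative is $L_i$-Lipschitz and agrees with all the answers, so the algorithm behaves identically on this instance. The initial gap is at most

$$\sum_i\int|G_i'|\le\sum_i\frac{4T}{\tau_i}\cdot\frac{a_i^2}{L_i}=\frac{16T\epsilon}Z\le\Delta.$$

However, $|\Phi'(\hat v)|=\sum_ia_i=2\sigma$, so $\hat v$ is not $\epsilon$-stationary. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1(b). For the lower bound, let $S$ workers be always active, and let the others be active at the multiples of $\tau$. Put $X=L\Delta/(5000\epsilon)\ge2N$.

Singleton intervals give $\Gamma(T)\le T/L$, so Theorem 2(a) applies with $T=\lfloor X\rfloor$. If $S<N$, intervals of length $\tau$ give $\Gamma(m\tau)\le mN/((N-S)L)$ for every integer $m\ge1$. So the theorem also applies with $T=\tau\lfloor X(N-S)/N\rfloor$. The larger of these two values has the claimed order. ∎

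## Appendix D. Relation Between Stationarity Measures

**Cutting-plane problem.** Write the cuts as $a_l^\top u+b_l\le0$. The Lagrangian of Jiao et al. is

$$L_p=\sum_iG_i(x_i,y_i)+\sum_l\lambda_l(a_l^\top u+b_l)+\sum_i\theta_i^\top(x_i-v).$$

Given an $\epsilon$-stationary $u$, each worker sets $x_i=v$ and $\theta_i=-\nabla_xG_i(v,y_i)$. Then

$$\nabla_{x_i}L_p=0,\qquad\nabla_{\theta_i}L_p=0,\qquad\nabla_uL_p=\nabla\Phi(u)+\sum_l\lambda_la_l.$$

The normal cone of a polyhedron is generated by its active normals. So some $\lambda\ge0$ gives $\|\nabla_uL_p\|^2\le\epsilon$, with exact feasibility and complementarity.

The criterion of Jiao et al. is $\|\nabla L_p\|^2\le\epsilon$, with no sign restriction on $\lambda$. It includes the components $\nabla_{\lambda_l}L_p=a_l^\top u+b_l$. It can therefore be met for every $\epsilon$ only if the affine set $\{u:a_l^\top u+b_l=0\ \forall l\}$ is nonempty. In that case, take this set as $\mathcal C$, with $\Delta$ measured on it. The same construction then gives exactly $\|\nabla L_p\|^2\le\epsilon$.

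**Unrolled problem.** Let $(v,\xi)$ be $\epsilon$-stationary in (B), and put $Y=\phi(v)+\xi$ and $G=\sum_iG_i(v,y_i)$. Then $(v,Y)$ is feasible for (4). There is $\lambda\ge0$ with $\lambda(h-\varepsilon_0)=0$ such that $b=\nabla_YG+2\lambda\xi$ satisfies $\|\nabla_v\Phi\|^2+\|b\|^2\le\epsilon$. By the chain rule,

$$\nabla_Y(G+\lambda h)=b,\qquad\nabla_v(G+\lambda h)=\nabla_v\Phi-\phi'(v)^\top b.$$

The vector $\phi(v)$ consists of coordinates of $q^*$, so $\|\phi'(v)\|\le\kappa$. The KKT residual of (4) is therefore at most $(1+\kappa)\sqrt\epsilon$.
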